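\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title[Kelvin-Voigt damping pinched between two powers]{Sharp decay rates for a star-shaped network with Kelvin-Voigt damping pinched between two powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
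We study a star-shaped network made of one elastic string and $N\geq1$ strings with Kelvin-Voigt damping. The damping coefficients are only assumed to be measurable and to satisfy $x^{\beta_j}\lesssim d_j(x)\lesssim x^{\alpha_j}$ along the whole $j$-th string, where $x$ is the distance to the junction. For all $0\leq\alpha_j\leq\beta_j<\infty$ we compute the best decay rate that holds throughout this class. The decay is exponential for the whole class if and only if $\alpha_j=\beta_j\geq1$ for every $j$. Otherwise the rate is polynomial, and it is optimal for some coefficients that are smooth away from the junction. For $N=1$ it is given by four different formulas, and whenever $\alpha<\beta$ it is strictly slower than the rates of both $x^\alpha$ and $x^\beta$. For $N\geq2$ it can be strictly faster than the rate of the worst string. The case $\alpha_j=\beta_j<1$ shows that the order $\frac{2-\alpha}{1-\alpha}$ obtained by F.~Hassine in \cite{H} cannot be improved.
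\end{abstract}

\subjclass[2010]{35B35, 35B40, 93D20}
\keywords{Network of strings, Kelvin-Voigt damping, oscillating coefficient, optimal decay rate}

\maketitle

\tableofcontents

\section{Introduction}
Let $N+1$ strings of lengths $\ell_0,\dots,\ell_N$, with $N\geq1$, be tied together at $x=0$ and clamped at their other ends. The string of index $0$ is elastic, and the others are made of a Kelvin-Voigt material with coefficients $d_1,\dots,d_N\geq0$. With the convention $d_0=0$, the displacements solve
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\ddot u_j-[u_j'+d_j\dot u_j']'=0&\text{in }(0,\ell_j)\times(0,+\infty),\ j=0,\dots,N,\\[2pt]
u_j(\ell_j,t)=0,\quad u_j(0,t)=u_0(0,t)&t>0,\ j=0,\dots,N,\\[2pt]
\sum_{j=0}^N[u_j'+d_j\dot u_j'](0,t)=0&t>0,\\[2pt]
u_j(\cdot,0)=u_j^0,\quad\dot u_j(\cdot,0)=u_j^1&j=0,\dots,N.
\end{array}\right.
\end{equation}
Dots and primes denote derivatives in $t$ and in $x$. The energy and its rate of dissipation are
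$$
E(t)=\frac12\sum_{j=0}^N\int_0^{\ell_j}\big(|\dot u_j|^2+|u_j'|^2\big)\ud x,\qquad
\dot E(t)=-\sum_{j=1}^N\int_0^{\ell_j}d_j|\dot u_j'|^2\ud x.
$$
We say that the decay has order $s$ if $E(t)^{1/2}=O(t^{-s})$ for data in the domain of the generator. Let us first recall what is known about this order.

In higher dimension: the decay is logarithmic when the damping is a positive constant on an arbitrary smooth subdomain and zero elsewhere, by Ammari, Hassine and Robbiano \cite{AHR}. Burq and Sun \cite{BS} obtained exponential decay under the geometric control condition, for $C^1$ coefficients that vanish in a suitably regular way.

On an interval ($N=1$): a jump of the coefficient destroys exponential stability \cite{CLL}. The order is then $2$ \cite{LR,BT}, and this is optimal \cite{ARSVG}. Sufficiently regular coefficients give exponential stability \cite{LL,Z}. For $d(x)=x^\alpha$ this remains true down to $\alpha=1$, as shown by Liu and Zhang \cite{LZ}, who also obtained the order $\frac1{1-\alpha}$ for $0<\alpha<1$. The better order $\frac{2-\alpha}{1-\alpha}$ is due to Hassine \cite{H} and to Han, Liu and Zhang \cite{HLZ}, and the last authors leave its optimality as an open question. For a related degenerate heat-wave system, Han, Yu and Zuazua \cite{HYZ} found the optimal order by means of Bessel functions.

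On networks: Ammari, Liu and Shel \cite{ALS} treated trees with coefficients that are regular on each edge. The work closest to ours is \cite{H}, which deals with \eqref{sys} for nontrivial coefficients $d_j\in C([0,\ell_j])\cap C^1((0,\ell_j))$ such that
\begin{equation}\label{Has}
\lim_{x\to0^+}\frac{d_j(x)}{x^{\alpha_j}}=\kappa_j\geq0,\qquad
\lim_{x\to0^+}\frac{xd_j'(x)}{d_j(x)}=\eta_j\in[0,1),\qquad 0<\alpha_j<1.
\end{equation}
The order given there is $\frac{2-\alpha}{1-\alpha}$ with $\alpha=\min_j\alpha_j$.

That result suggests two principles. The first is that a coefficient lying between two powers has a decay rate lying between their rates, as in the discussion of $x^\alpha|\ln x|^\beta$ in \cite[Remark 1.3]{H}. The second is that a star decays like its worst string. In this paper we determine exactly what two-sided power bounds on the coefficients imply about the decay, and we find that both principles fail in this generality. We fix $K\geq1$ and exponents $0\leq\alpha_j\leq\beta_j<\infty$, and we make a single assumption: for $j=1,\dots,N$, the function $d_j$ is measurable and
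\begin{equation}\label{A}
d_j^-(x):=\frac1K\Big(\frac x{\ell_j}\Big)^{\beta_j}\leq d_j(x)\leq K\Big(\frac x{\ell_j}\Big)^{\alpha_j}=:d_j^+(x)\quad\text{for a.e. }x\in(0,\ell_j).\tag{A}
\end{equation}
Let $\cP$ be the set of all $d=(d_1,\dots,d_N)$ satisfying \eqref{A}, with the $L^1$ distance. Let $\cP^\infty$ be the set of those $d\in\cP$ for which $d_j\in C^\infty((0,\ell_j])$ for every $j$.

The energy space is $\cH=V\times\prod_{j=0}^NL^2(0,\ell_j)$, where
$$
V=\Big\{u\in\prod_{j=0}^NH^1(0,\ell_j):\ u_j(\ell_j)=0,\ u_j(0)=u_0(0)\text{ for all }j\Big\},
$$
and $\|(u,v)\|^2=\sum_j\int_0^{\ell_j}(|u_j'|^2+|v_j|^2)\ud x$. Writing $T_j=u_j'+d_jv_j'$ for the stress, we put \eqref{sys} in the form $\dot U=\cA U$, with
$$
\cA(u,v)=\big(v,(T_j')_{j}\big),\qquad
\cD(\cA)=\Big\{(u,v)\in V\times V:\ T_j\in H^1(0,\ell_j),\ \sum_{j=0}^NT_j(0)=0\Big\}.
$$
We write $\cA_d$ when the coefficient matters, and we set $\cR_d(\lambda)=\|(i\lambda-\cA_d)^{-1}\|$.

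We now define the exponents. Let $\sigma(\beta)=\frac{1-\beta}{2-\beta}$ for $\beta<1$ and $\sigma(\beta)=0$ for $\beta\geq1$, and put $\sigma_*=\max_j\sigma(\beta_j)$. For $0\leq\alpha\leq\beta$ let
\begin{equation}\label{gamma}
\gamma(\alpha,\beta)=\left\{
\begin{array}{ll}
\dfrac{3(1-\alpha)}{6-2\alpha-\beta}&\text{if }\alpha+2\beta\leq3,\\[10pt]
\dfrac{1-\alpha}{3-\alpha-\beta}&\text{if }\alpha+2\beta\geq3\text{ and }\alpha+\beta\leq2,\\[10pt]
\dfrac{1-4\alpha+3\beta}{3+2\alpha+2\beta}&\text{if }\alpha+\beta\geq2\text{ and }2\beta\geq5\alpha-3,\\[10pt]
\dfrac{2(\beta-\alpha)}{3+\alpha+2\beta}&\text{if }2\beta\leq5\alpha-3.
\end{array}\right.
\end{equation}
The four regions meet at $(1,1)$. The function $\gamma$ is continuous, and $\gamma(\alpha,\alpha)=\sigma(\alpha)$. If $\beta_j\geq1$ we set $\Gamma_j=\gamma(\alpha_j,\beta_j)$. If $\beta_j<1$ we set
\begin{equation}\label{Gammaj}
\Gamma_j=\min\Big\{\gamma(\alpha_j,\beta_j),\ (1-\alpha_j)\max\Big\{\frac1{2-\alpha_j},\frac{2\beta_j}{2-\alpha_j+\beta_j},\frac{2-\sigma_*}{3-\alpha_j}\Big\}\Big\}.
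\end{equation}
Finally, $\Gamma=\max_j\Gamma_j$. Observe that $\Gamma_j$ may depend on the other strings, through $\sigma_*$.

\begin{thm}\label{upper}
Let $d\in\cP$. Then $\cR_d(\lambda)\leq C(1+|\lambda|)^\Gamma$ for $\lambda\in\R$. If $\Gamma=0$, the semigroup $e^{t\cA}$ is exponentially stable. If $\Gamma>0$, then for every integer $k\geq1$ there is $C_k>0$ such that
$$
\|e^{t\cA}U^0\|\leq\frac{C_k}{(1+t)^{k/\Gamma}}\|U^0\|_{\cD(\cA^k)}\qquad\forall\,U^0\in\cD(\cA^k),\ \forall\,t\geq0.
$$
\end{thm}

\begin{thm}\label{lower}
\emph{(i)} Assume that $\Gamma>0$. The set of $d\in\cP$ such that
$$
\limsup_{\lambda\to+\infty}\lambda^{-\Gamma}\cR_d(\lambda)>0\qquad\text{and}\qquad\limsup_{t\to+\infty}t^{1/\Gamma}\|e^{t\cA}\cA^{-1}\|>0
$$
contains a dense $G_\delta$ subset of $\cP$, and it contains elements of $\cP^\infty$.

\emph{(ii)} Assume that $\sigma_*>0$. Then every $d\in\cP$ satisfies these two inequalities with $\sigma_*$ in place of $\Gamma$.
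\end{thm}

Thus, when these exponents are positive, $1/\Gamma$ is the worst order in $\cP$ and also the generic one, while $1/\sigma_*$ is the best. The latter is reached by $d^-$, as one sees by applying Theorem \ref{upper} with $\alpha_j=\beta_j$.

\begin{cor}\label{cor}
\emph{(a)} If $\alpha_j=\beta_j$ for all $j$ and $\alpha=\min_j\alpha_j<1$, then the order $\frac{2-\alpha}{1-\alpha}$ holds and is optimal for every $d\in\cP$.

\emph{(b)} The semigroup is exponentially stable for every $d\in\cP$ if and only if $\alpha_j=\beta_j\geq1$ for all $j$.

\emph{(c)} Let $N=1$ and $(\alpha_1,\beta_1)=(\alpha,\beta)$. Then $\Gamma=\gamma(\alpha,\beta)$. If $\alpha<\beta$, some $d\in\cP^\infty$ gives a strictly slower decay than both $d^-$ and $d^+$.

\emph{(d)} Let $N\geq2$, $0\leq\alpha<1$ and $\beta>\alpha$. Suppose that $(\alpha_1,\beta_1)=(\alpha,\alpha)$ and $(\alpha_j,\beta_j)=(\alpha,\beta)$ for $j\geq2$. Then the order $\frac{2-\alpha}{1-\alpha}$ holds for every $d\in\cP$ if and only if $\beta\leq\frac{2-\alpha}{3-2\alpha}$.
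\end{cor}

\begin{rem}
Take $N=1$ and $\ell_1=1$. Both $x^2$ and $x^3$ give exponential decay, but between them lies a coefficient whose optimal order is $11/2$. The coefficients $x^{1/2}$ and $x^{3/4}$ give the orders $3$ and $5$, and between them lies a coefficient whose optimal order is $17/6$. If we keep this last coefficient and attach one more string, damped by $x^{1/2}$, the order goes back up to $3$.
\end{rem}

\begin{rem}
If $\kappa_j>0$ and $d_j$ is continuous and positive on $(0,\ell_j]$, Corollary \ref{cor}(a) shows that the second condition in \eqref{Has} is not needed. If $\kappa_j=0$ it cannot be dropped. Indeed, for $N=1$ and $(\alpha_1,\beta_1)=(1,\beta)$, every $d\in\cP^\infty$ is $o(x^\alpha)$ for all $\alpha<1$, while $1/\Gamma=\frac{2\beta+5}{3\beta-3}$ tends to $2/3$ as $\beta\to\infty$.
\end{rem}

\begin{rem}
Our lower bounds borrow two ideas. Lemma \ref{test} adapts to the resolvent the minimum principles for lossy media of Cherkaev and Gibiansky \cite{CG} and of Milton, Seppecher and Bouchitt\'e \cite{MSB}; as in \cite{M}, the trial field solves the equation exactly where there is no loss. Coefficients that oscillate in resonance with a sequence of frequencies were used for conservative equations by Colombini, De Giorgi and Spagnolo \cite{CDS} and by Castro and Zuazua \cite{CZ}. Here the oscillating layers also absorb energy, so we put them next to the nodes of the stress, much as in the Borrmann effect of X-ray optics.
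\end{rem}

The plan of the paper is the following. Section \ref{WP} contains the basic properties of the generator. Theorem \ref{upper} is proved in Section \ref{PS}. Theorem \ref{lower} and Corollary \ref{cor} are proved in Section \ref{OP}.

\section{Well-posedness and strong stability}\label{WP}
The first statement is essentially contained in \cite[Sections 2 and 3]{H}. We recall the argument, since our coefficients are only measurable.

\begin{prop}\label{gen}
Let $d\in\cP$. Then $\cA$ generates a strongly stable $C_0$-semigroup of contractions on $\cH$, and $i\R\subset\rho(\cA)$.
\end{prop}
\begin{proof}
A pair $U=(u,v)\in V\times V$ belongs to $\cD(\cA)$, with $\cA U=(v,y)\in\cH$, if and only if
\begin{equation}\label{weak}
\sum_j\int_0^{\ell_j}(u_j'+d_jv_j')\overline w_j'\ud x=-\sum_j\int_0^{\ell_j}y_j\overline w_j\ud x\qquad\forall\,w\in V.
\end{equation}
The choice $w=v$ gives
\begin{equation}\label{diss}
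\re\langle(i\lambda-\cA)U,U\rangle=\sum_j\int_0^{\ell_j}d_j|v_j'|^2\ud x,\qquad\lambda\in\R,
\end{equation}
so $\cA$ is dissipative. The equation $(i\lambda-\cA)U=(f,g)$ means that $v=i\lambda u-f$ and that, for all $w\in V$,
$$
\sum_j\int_0^{\ell_j}\big((1+i\lambda d_j)u_j'\overline w_j'-\lambda^2u_j\overline w_j\big)\ud x=\sum_j\int_0^{\ell_j}\big((g_j+i\lambda f_j)\overline w_j+d_jf_j'\overline w_j'\big)\ud x.
$$
The form on the left is coercive for $\lambda=0$, and it is a compact perturbation of a coercive form for every $\lambda$. Suppose that $\lambda\neq0$ and $f=g=0$. Since $d_j>0$ a.e., \eqref{diss} gives $u_j=0$ for $j\geq1$. Then $u_0(0)=u_0'(0)=0$, and so $u_0=0$. By the Fredholm alternative, $i\R\subset\rho(\cA)$. The Lumer-Phillips theorem and the Arendt-Batty theorem \cite{AB} give the remaining assertions.
\end{proof}

\begin{lem}\label{lsc}
For each $\lambda\in\R$, the map $d\mapsto\cR_d(\lambda)$ is lower semicontinuous on $\cP$.
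\end{lem}
\begin{proof}
Let $d^n\to d$ in $\cP$ and $0\neq U=(u,v)\in\cD(\cA_d)$. Define $z^n\in V$ by
$$
\sum_j\int_0^{\ell_j}(z_j^n)'\overline w_j'\ud x=\sum_j\int_0^{\ell_j}(d_j-d_j^n)v_j'\overline w_j'\ud x\qquad\forall\,w\in V.
$$
By dominated convergence, $z^n\to0$ in $V$. By \eqref{weak}, $U^n=(u+z^n,v)$ belongs to $\cD(\cA_{d^n})$ and $\cA_{d^n}U^n=\cA_dU$. Hence $\liminf_n\cR_{d^n}(\lambda)\geq\|U\|/\|(i\lambda-\cA_d)U\|$. It remains to take the supremum over $U$.
\end{proof}

\section{Polynomial stability}\label{PS}
This section is devoted to Theorem \ref{upper}. We estimate each damped string in terms of its own dissipation, and then we couple the strings through their impedances at the junction. We rely on the following criteria.

\begin{prop}[{\cite[Theorem 2.4]{BT}, \cite{P}}]\label{BT}
Let $e^{tB}$ be a bounded $C_0$-semigroup on a Hilbert space. Assume that $i\R\subset\rho(B)$ and that $\|(i\lambda-B)^{-1}\|=O(|\lambda|^\Gamma)$ as $|\lambda|\to\infty$. If $\Gamma>0$, then $\|e^{tB}B^{-1}\|=O(t^{-1/\Gamma})$ as $t\to\infty$. If $\Gamma=0$, then $e^{tB}$ is exponentially stable.
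\end{prop}

We have $e^{t\cA}\cA^{-k}=(e^{t\cA/k}\cA^{-1})^k$, and $\cR_d$ is even and continuous. It is therefore enough to bound $\cR_d(\lambda)$ for large positive $\lambda$. In the rest of the paper $\lambda$ is large, and $A\lesssim B$ means $A\leq CB$ with $C$ depending only on $N$, $K$, the lengths and the exponents.

Let $(i\lambda-\cA)(u,v)=(f,g)$. We fix a string, drop its index, and put $h=f'$. Then
\begin{equation}\label{ode}
(1+i\lambda d)v'=i\lambda T-h,\qquad T'=i\lambda v-g\qquad\text{in }(0,\ell).
\end{equation}
In the next four lemmas the string is a damped one, $\gamma=\gamma(\alpha,\beta)$, and $(v,T)\in H^1(0,\ell)^2$ is any solution of \eqref{ode} with $h,g\in L^2(0,\ell)$. We write
$$
r=(|v|^2+|T|^2)^{1/2},\qquad D=\int_0^\ell d|v'|^2\ud x,\qquad\Phi^2=\int_0^\ell(|h|^2+|g|^2)\ud x.
$$
We call the solution \emph{free} if $h=g=0$ and $v(\ell)=0$.

\begin{lem}\label{basic}
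Almost everywhere we have
\begin{equation}\label{rprime}
|r'|\leq\lambda d|v'|+|h|+|g|.
\end{equation}
If $I\subset[0,\ell]$ is an interval with $\frac1{2\lambda}\leq|I|\leq\frac1\lambda$, then
\begin{equation}\label{cell}
\max_Ir^2\lesssim\lambda\int_I|T|^2\ud x+\frac1\lambda\int_I(|h|^2+|g|^2)\ud x.
\end{equation}
If $0<x_1<x_2\leq\ell$ and $x_2-x_1\geq\frac1\lambda$, then
\begin{equation}\label{bulk}
\int_{x_1}^{x_2}r^2\ud x\lesssim(x_2^\alpha+\lambda^{-2}x_1^{-\beta})D+\lambda^{-2}\Phi^2.
\end{equation}
\end{lem}
\begin{proof}
From \eqref{ode} we get $rr'=-\re\big(\overline v(h+i\lambda dv')+\overline Tg\big)$, which gives \eqref{rprime}.

Let $y\in I$ and $\widetilde T(x)=T(x)+\int_y^xg$. On $I$ we have
$$
\widetilde T'=i\lambda v,\qquad|\widetilde T''|\leq\lambda^2|T|+\lambda|h|,\qquad|\widetilde T-T|^2\leq\frac1\lambda\int_I|g|^2\ud x.
$$
So \eqref{cell} follows from the rescaled Sobolev inequality
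$$
\max_I\big(|\widetilde T|^2+\lambda^{-2}|\widetilde T'|^2\big)\lesssim\lambda\int_I\big(|\widetilde T|^2+\lambda^{-4}|\widetilde T''|^2\big)\ud x.
$$

To obtain \eqref{bulk}, we divide $[x_1,x_2]$ into intervals to which \eqref{cell} applies. We then use \eqref{A} and the inequality $|T|^2\leq2(d+\lambda^{-2}d^{-1})\,d|v'|^2+2\lambda^{-2}|h|^2$.
\end{proof}

We begin with the case $\alpha+\beta\geq2$, in which $\beta\geq1$. We set
\begin{equation}\label{par}
\begin{gathered}
\theta=\max\Big\{\frac7{3+2\alpha+2\beta},\frac6{3+\alpha+2\beta}\Big\}\in(0,1],\qquad\xi=\lambda^{-\theta},\qquad\delta=\lambda\xi^\alpha,\\
G=\big(\lambda\xi\,\delta(1+\delta)\big)^{1/2},\qquad\eps=\frac{1+\delta}G.
\end{gathered}
\end{equation}
By \eqref{gamma}, $\gamma=\theta(1+\beta)-2\geq0$. Hence $G^2\lambda^{-2\gamma}=\lambda^6\xi^{3+\alpha+2\beta}+\lambda^7\xi^{3+2\alpha+2\beta}\in[1,2]$, and
\begin{equation}\label{par2}
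\lambda^2\xi^{1+\beta}=\lambda^{-\gamma},\qquad\lambda^\gamma\leq G\leq2\lambda^\gamma,\qquad\eps^2=\frac{1+\delta}{\lambda\xi\delta},\qquad\lambda^{-1/2}\leq\eps\leq2.
\end{equation}
For the bound $\eps\leq2$, use $G\geq1$ when $\delta\leq1$, and $\lambda\xi\geq1$ when $\delta\geq1$.

\begin{lem}\label{large}
If $\alpha+\beta\geq2$, then $\displaystyle r(0)^2+\int_0^\ell r^2\ud x\lesssim\lambda^\gamma(D+\Phi^2)$.
\end{lem}
\begin{proof}
By \eqref{bulk} and \eqref{par2}, $\int_\xi^\ell r^2\ud x\lesssim\lambda^\gamma D+\Phi^2$. So it suffices to prove that $M=\max_{[0,2\xi]}r$ satisfies $M^2\lesssim G(D+\Phi^2)$. Since $\xi^{\alpha-1}\leq\delta\leq G$, estimate \eqref{bulk} also gives
$$
\min_{[\xi,2\xi]}r^2\lesssim(\xi^{\alpha-1}+\lambda^{-2}\xi^{-1-\beta})D+\Phi^2\lesssim GD+\Phi^2.
$$
We may thus assume that $M>\Phi$ and that $\min_{[0,2\xi]}r<M/2$. There is then an interval $I\subset[0,2\xi]$ on which $M/2\leq r\leq M$, and at whose ends $r$ takes the values $M/2$ and $M$. Since $\int_I(|h|+|g|)\ud x\leq2\sqrt\xi\,\Phi\leq M/4$, we deduce from \eqref{rprime} that
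\begin{equation}\label{drop}
\frac M4\leq\lambda\int_Id|v'|\ud x.
\end{equation}

Let $S=\{x\in I:|T(x)|\leq\eps M/8\}$. We claim that $|S|\lesssim\eps\xi$. On $S$ we have $|T|\leq M/4$, and so $|v|\geq2M/5$. Let $x,y\in S$ with $s=|x-y|\leq\frac1{10\lambda}$. Between $x$ and $y$ we have $|v-v(x)|\leq M/10+\lambda^{-1/2}\Phi\leq M/5$. The second equation of \eqref{ode} therefore yields
$$
\frac{\eps M}4\geq|T(y)-T(x)|\geq\frac{\lambda sM}5-\lambda^{-1/2}M.
$$
By \eqref{par2}, this forces $s\leq10\eps/\lambda$. As $I$ is covered by $O(\lambda\xi)$ intervals of length $\frac1{10\lambda}$, the claim follows.

By the claim and the Cauchy-Schwarz inequality,
$$
\lambda\int_Sd|v'|\ud x\lesssim(\eps\lambda^2\xi^{1+\alpha}D)^{1/2}=(GD)^{1/2}.
$$
On $I\setminus S$ we use $\lambda|T|\leq(1+\lambda d)|v'|+|h|$ and $\lambda d\lesssim\delta$ to get
$$
\lambda\int_{I\setminus S}d|v'|\ud x\leq\frac8{\eps M}\int_Id|v'|\,\lambda|T|\ud x\lesssim\frac{(1+\delta)D+D^{1/2}\Phi}{\eps M}\lesssim\frac{G(D+\Phi^2)}M.
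$$
Inserting these two bounds into \eqref{drop} completes the proof.
\end{proof}

For the case $\alpha+\beta<2$ we need a pointwise bound on the velocity. Note that a free solution satisfies
\begin{equation}\label{point}
d|v'|^2=\frac{\lambda d}{(1+\lambda^2d^2)^{1/2}}|T||v'|\geq\frac{\lambda d}{1+\lambda d}|T||v'|.
\end{equation}

\begin{lem}\label{vel}
For a free solution and $0<x<\ell$,
$$
|v(x)|^2\lesssim\big((\lambda x^\beta)^{-1}+(\lambda x^\beta)^{-1/2}\big)D.
$$
\end{lem}
\begin{proof}
Assume that $m=|v(x)|>0$. Put $\mu=\lambda d^-(x)$ and $\tau=(1+\mu)^{1/2}$, so that $\lambda d\geq\mu$ on $(x,\ell)$. Since $v(\ell)=0$, there is a first $y>x$ with $|v(y)-v(x)|=m/2$. On $[x,y]$ the function $\im(\overline{v(x)}\,T)$ has derivative $\lambda\re(\overline{v(x)}\,v)\geq\lambda m^2/2$. Hence the subset of $[x,y]$ where $|T|\leq\tau m$ has measure at most $4\tau/\lambda$. We use the Cauchy-Schwarz inequality on this subset and \eqref{point} on its complement:
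$$
\frac m2\leq\int_x^y|v'|\leq\Big(\frac{4\tau D}\mu\Big)^{1/2}+\frac{(1+\mu)D}{\mu\tau m}=2\Big(\frac{\tau D}\mu\Big)^{1/2}+\frac{\tau D}{\mu m}.
$$
Thus $m^2\lesssim\tau D/\mu\leq(\mu^{-1}+\mu^{-1/2})D$.
\end{proof}

Suppose now that $\alpha+\beta<2$, so that $\alpha<1$. For a parameter $\theta\in(0,1)$ we set
\begin{equation}\label{xib}
\xi=\lambda^{-\theta},\qquad b=\frac1{\lambda\xi},
\end{equation}
and we introduce five quantities $e_i$ and five thresholds $\theta_i\in[0,1)$:
$$
\renewcommand{\arraystretch}{1.9}
\begin{array}{c|ccccc}
i&1&2&3&4&5\\ \hline
e_i&b^2(\lambda\xi^\beta)^{1/2}&b^2\lambda\xi^\beta&b&\lambda^{1-\beta}b^{1+\beta}&\lambda^{\sigma_*}b^2\\
\theta_i&\dfrac3{6-2\alpha-\beta}&\dfrac1{3-\alpha-\beta}&\dfrac1{2-\alpha}&\dfrac{2\beta}{2-\alpha+\beta}&\dfrac{2-\sigma_*}{3-\alpha}
\end{array}
$$
A direct computation shows that $e_i/\xi^{1-\alpha}$ is a positive power of $\lambda^{\theta-\theta_i}$. Therefore
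\begin{equation}\label{thr}
e_i\geq\xi^{1-\alpha}\ \text{ if }\theta\geq\theta_i,\qquad e_i\leq\xi^{1-\alpha}\ \text{ if }\theta\leq\theta_i.
\end{equation}
In this notation $\gamma=(1-\alpha)\max\{\theta_1,\theta_2\}$. The second entry of the minimum in \eqref{Gammaj} is $\widetilde\gamma:=(1-\alpha)\max\{\theta_3,\theta_4,\theta_5\}$.

\begin{lem}\label{small}
Assume that $\alpha+\beta<2$.

\emph{(i)} Every solution satisfies $\int_0^\ell r^2\ud x\lesssim D+\Phi^2$.

\emph{(ii)} Every free solution satisfies $r(0)^2\lesssim\lambda^\gamma D$.

\emph{(iii)} If $\beta<1$, every free solution satisfies
$$
\lambda^{\sigma(\beta)}|v(0)|^2\lesssim D\qquad\text{and}\qquad r(0)^2\lesssim\lambda^{\widetilde\gamma}\big(D+\lambda^{\sigma_*}|v(0)|^2\big).
$$
\end{lem}
\begin{proof}
(i) Since $\beta<2$, estimate \eqref{bulk} controls the integral over $(1/\lambda,\ell)$. By \eqref{ode} and Gronwall's lemma, $\max_{[0,2/\lambda]}r^2\lesssim\min_{[0,2/\lambda]}r^2+\Phi^2$. This controls the integral over $(0,1/\lambda)$.

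(ii) For any $\theta\in(0,1)$ we have $\lambda^{-2}\xi^{-\beta}\leq\xi^\alpha$. So \eqref{bulk} gives, for a free solution,
\begin{equation}\label{minT}
\min_{[\xi,2\xi]}|T|^2\lesssim\xi^{\alpha-1}D.
\end{equation}
Take $\theta=\max\{\theta_1,\theta_2\}$. By Lemma \ref{vel}, the inequality $\beta<2$ and \eqref{thr},
$$
\Big(\int_0^{2\xi}|T'|\ud x\Big)^2=\lambda^2\Big(\int_0^{2\xi}|v|\ud x\Big)^2\lesssim\Big(\frac1{e_1}+\frac1{e_2}\Big)D\lesssim\xi^{\alpha-1}D.
$$
Hence $|T|^2\lesssim\xi^{\alpha-1}D=\lambda^\gamma D$ on $[0,2\xi]$. We conclude by applying \eqref{cell} on $[0,1/\lambda]$.

(iii) Let $x=\lambda^{-1/(2-\beta)}$, so that $x^{1-\beta}=(\lambda x^\beta)^{-1/2}=\lambda^{-\sigma(\beta)}$. We have $|v(0)-v(x)|^2\leq D\int_0^xd^{-1}\lesssim x^{1-\beta}D$. Together with Lemma \ref{vel}, this gives the first estimate.

In the second estimate only $|T(0)|^2$ has to be bounded, and we may assume that $T(0)=1$. Take $\theta=\max\{\theta_3,\theta_4,\theta_5\}$. By \eqref{thr} it suffices to show that
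\begin{equation}\label{alt}
D+\lambda^{\sigma_*}|v(0)|^2\gtrsim\min\{\xi^{1-\alpha},e_3,e_4,e_5\}.
\end{equation}
If $|T|\geq1/2$ on $[0,2\xi]$, this follows from \eqref{minT}. If $|v(0)|\geq b/8$, the left side is at least $e_5/64$.

In the remaining case, let $y\leq2\xi$ be the first point where $|T-1|=1/2$. Since $T'=i\lambda v$, we have $\max_{[0,y]}|v|\geq b/4$, and so $\int_0^y|v'|\geq b/8$. On the other hand $|v'|\leq\lambda|T|\leq2\lambda$ on $[0,y]$. With $z=b/(32\lambda)$ we thus have $z<y$ and $\int_z^y|v'|\geq b/16$. As $|T|\geq1/2$ on $[z,y]$, inequality \eqref{point} gives
$$
D\gtrsim b\min\{1,\lambda z^\beta\}\gtrsim\min\{e_3,e_4\}.
$$
This proves \eqref{alt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For $j\geq1$, let $(\hat v_j,\hat T_j)$ be a nonzero free solution on the $j$-th string, and let $\hat r_j$, $\hat D_j$ be the associated quantities. We have $\hat D_j>0$ and $(\re\hat T_j\overline{\hat v_j})'=d_j|\hat v_j'|^2$, so $\hat v_j(0)\neq0$. We normalize $\hat v_j(0)=1$ and define the impedances
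\begin{equation}\label{imp}
Z_j=-\hat T_j(0),\qquad\text{for which}\qquad\re Z_j=\hat D_j.
\end{equation}
Put $Z=\sum_{j\geq1}Z_j$ and $X=\re Z=\sum_{j\geq1}\hat D_j$. If some $\beta_j$ is less than $1$, then $\lambda^{\sigma_*}\lesssim X$ by Lemma \ref{small}(iii). Lemmas \ref{large} and \ref{small} therefore give $1+|Z_j|^2\lesssim\lambda^{\Gamma_j}X$ for every $j$. Consequently
\begin{equation}\label{Z}
1+|Z|^2\lesssim\lambda^\Gamma X,\qquad\text{and in particular}\qquad X\lesssim\lambda^\Gamma.
\end{equation}
The same lemmas give $\int_0^{\ell_j}\hat r_j^2\ud x\lesssim\lambda^\Gamma X$.

Now let $U=(u,v)$ solve $(i\lambda-\cA)U=F=(f,g)$, and let $v(0)$ be the common value of the $v_j(0)$. By \eqref{ode},
$$
(T_j\hat v_j-v_j\hat T_j)'=-g_j\hat v_j+\frac{h_j\hat T_j}{1+i\lambda d_j},\qquad j\geq1.
$$
Integration gives $|T_j(0)+Z_jv(0)|^2\lesssim\lambda^\Gamma X\|F\|^2$. Since $\sum_{j=0}^NT_j(0)=0$, we obtain
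\begin{equation}\label{robin}
T_0(0)=Zv(0)+\eta,\qquad|\eta|^2\lesssim\lambda^\Gamma X\|F\|^2.
\end{equation}
On the elastic string we have $(\re T_0\overline v_0)'=-\re(g_0\overline v_0+T_0\overline h_0)$, so that $\re T_0(0)\overline{v(0)}\leq\|U\|\|F\|$. With \eqref{robin} this gives
$$
X|v(0)|^2\leq2\|U\|\|F\|+\frac{|\eta|^2}X\lesssim\|U\|\|F\|+\lambda^\Gamma\|F\|^2.
$$
Inequality \eqref{rprime} also holds on the elastic string, with $d=0$. Using \eqref{Z} and \eqref{robin}, we find
$$
\int_0^{\ell_0}r_0^2\ud x\lesssim(1+|Z|^2)|v(0)|^2+|\eta|^2+\|F\|^2\lesssim\lambda^\Gamma\|U\|\|F\|+\lambda^{2\Gamma}\|F\|^2.
$$
For $j\geq1$, the integral $\int_0^{\ell_j}r_j^2\ud x$ obeys the same bound, by Lemma \ref{large}, Lemma \ref{small}(i) and \eqref{diss}. Finally, $(1+i\lambda d_j)u_j'=T_j+d_jh_j$ implies $|u_j'|\leq|T_j|+\lambda^{-1}|h_j|$. Hence
$$
\|U\|^2\lesssim\lambda^\Gamma\|U\|\|F\|+\lambda^{2\Gamma}\|F\|^2,
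$$
that is, $\cR_d(\lambda)\lesssim\lambda^\Gamma$. Propositions \ref{gen} and \ref{BT} complete the proof.
\end{proof}

\section{Optimality}\label{OP}
We now turn to Theorem \ref{lower}. We first choose the profile of the stress, and only afterwards the coefficient that suits this profile. To a real function $\phi$ of class $H^2$ we associate
$$
p=\phi+\lambda^{-2}\phi'',\qquad q=\lambda^{-1}\phi''.
$$
A family of real functions $\phi_j\in H^2(0,\ell_j)$, $j=1,\dots,N$, is called \emph{admissible at the frequency $\lambda$} if
\begin{equation}\label{adm}
\sum_{j=1}^N\phi_j(0)=\cos\lambda\ell_0,\qquad\phi_j'(0)=-\lambda\sin\lambda\ell_0,\qquad\phi_j'(\ell_j)=0\qquad(j=1,\dots,N).
\end{equation}

\begin{lem}\label{test}
Let $d\in\cP$ and $\lambda\geq1/\ell_0$. For every admissible family,
$$
\cR_d(\lambda)\geq\frac{\ell_0}{4J},\qquad\text{where}\quad J=\sum_{j=1}^N\int_0^{\ell_j}\Big(\frac{p_j^2}{d_j}+d_jq_j^2\Big)\ud x.
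$$
\end{lem}
\begin{proof}
Put $\phi_0(x)=-\cos\lambda(\ell_0-x)$ and $w_j=\phi_j'/\lambda$ for $j=0,\dots,N$. Then $p_0=0$, $\sum_{j=0}^N\phi_j(0)=0$ and $w\in V$. Let $F=(0,(w_0,0,\dots,0))$, so that $\|F\|^2\geq\ell_0/4$, and let $U=(u,v)=(i\lambda-\cA)^{-1}F$. Here $T_j=(d_j-i/\lambda)v_j'$. We integrate by parts and observe that the boundary terms cancel:
$$
\|F\|^2=\sum_{j=0}^N\int_0^{\ell_j}(i\lambda v_j-T_j')w_j\ud x=\sum_{j=0}^N\int_0^{\ell_j}(T_jq_j-iv_j'\phi_j)\ud x=\sum_{j=1}^N\int_0^{\ell_j}(d_jq_j-ip_j)v_j'\ud x.
$$
The Cauchy-Schwarz inequality and \eqref{diss} give $\|F\|^4\leq J\|U\|\|F\|\leq J\,\cR_d(\lambda)\|F\|^2$.
\end{proof}

Given $\phi_j$, let $d_j(x)$ be the point of $[d_j^-(x),d_j^+(x)]$ nearest to $|p_j(x)/q_j(x)|$, with $d_j=d_j^+$ where $q_j=0$. Then
\begin{equation}\label{choice}
\frac{p_j^2}{d_j}+d_jq_j^2\leq\frac{p_j^2}{d_j^+}+2|p_jq_j|+d_j^-q_j^2.
\end{equation}
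Accordingly, we define the \emph{cost} of a profile $\phi$ on the $j$-th string by
$$
\cJ_j(\phi)=\int\big(x^{-\alpha_j}p^2+|pq|+x^{\beta_j}q^2\big)\ud x,
$$
where the integral is over the interval on which $\phi$ is defined. In the next two lemmas the index $j$ is dropped. We fix a smooth function $\chi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

The first profile is a standing wave which is extinguished by thin layers adjacent to its nodes.

\begin{lem}\label{mirror}
Fix $\theta\in(0,1]$ and let $\xi=\lambda^{-\theta}$. Let $x_0\in[\xi/2,8\xi]$, $\kappa\in(0,1]$ and $\nu\in(0,1/2]$, with $\kappa\nu^2\lambda\xi\geq1/16$. For large $\lambda$ there is a real $\psi\in H^2(x_0,\infty)$, vanishing for $x\geq2\sqrt\xi$, such that $\psi(x_0)=0$, $\psi'(x_0)=\lambda$ and
\begin{equation}\label{mcost}
\cJ(\psi)\lesssim\frac{\kappa\nu}{\lambda\xi^\alpha}+(1-\kappa)\nu+\frac{\lambda\xi^\beta}{\kappa\nu^2}.
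\end{equation}
\end{lem}
\begin{proof}
Let $k$ be the $\pi$-periodic function equal to $0$ on $[0,\pi-\nu]$ and to $\kappa$ on $(\pi-\nu,\pi)$. For $t\geq0$, define $\omega(t)$ and $R(t)$ by
$$
t=\int_0^{\omega(t)}\frac{\mathrm{d}s}{1-k(s)\sin^2s},\qquad R(t)=\exp\int_0^tk(\omega(s))\sin\omega(s)\cos\omega(s)\ud s.
$$
Then $\omega'=1-k(\omega)\sin^2\omega\in[3/4,1]$. The function $B=R\sin\omega$ satisfies
$$
B'=R\cos\omega,\qquad B''=-(1-k(\omega))B,\qquad B(0)=0,\qquad B'(0)=1.
$$
The amplitude $R$ is nonincreasing. While $\omega$ goes from $n\pi$ to $(n+1)\pi$, which takes a time at most $4\pi/3$, the function $\ln R$ decreases by at least $\frac\kappa2\sin^2\nu$. In the same period the set $\Sigma=\{t:k(\omega(t))\neq0\}$ has measure at most $4\nu/3$, and $|B|\leq\nu R$ on $\Sigma$. Hence, for an absolute constant $c>0$,
$$
R(t)\lesssim e^{-c\kappa\nu^2t},\qquad\int_\Sigma B^2\ud t\lesssim\frac{\nu^3}{\kappa\nu^2}=\frac\nu\kappa.
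$$

Consider the profile $B(\lambda(x-x_0))$ on $(x_0,\infty)$. In the variable $t=\lambda(x-x_0)$ it has $p=\kappa\mathbf 1_\Sigma B$ and $q=-\lambda(1-\kappa\mathbf 1_\Sigma)B$. Therefore
$$
\int x^{-\alpha}p^2\ud x\lesssim\frac{\kappa\nu}{\lambda\xi^\alpha},\qquad\int|pq|\ud x\lesssim(1-\kappa)\nu,
$$
and, because $(\kappa\nu^2\lambda)^{-1}\leq16\xi$,
$$
\int x^\beta q^2\ud x\lesssim\lambda^2\int_{x_0}^\infty x^\beta e^{-2c\kappa\nu^2\lambda(x-x_0)}\ud x\lesssim\frac{\lambda\xi^\beta}{\kappa\nu^2}.
$$
We take $\psi(x)=\chi(x/\sqrt\xi)B(\lambda(x-x_0))$. On $[\sqrt\xi,2\sqrt\xi]$, this function and its first two derivatives are $O(\lambda^2e^{-c'/\sqrt\xi})$ with $c'>0$. The cost of that interval thus decays faster than any power of $\lambda$. It is absorbed by the last term of \eqref{mcost}, which is at least $\lambda^{1-\beta}$.
\end{proof}

The second profile is affine near the junction. It describes a piece of string that moves as a rigid mass.

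\begin{lem}\label{ramp}
Assume that $\alpha+\beta<2$, fix $0<\theta\leq\max\{\theta_1,\theta_2\}$, and let $\xi,b$ be as in \eqref{xib}. Let $x_0\in[\xi/2,2\xi]$. For large $\lambda$ there is a real $\varphi\in H^2(0,\infty)$, vanishing for $x\geq2\sqrt\xi$, such that
$$
\varphi(x)=\frac{x_0-x}\xi\quad\text{on }[0,\xi/4],\qquad\cJ(\varphi)\lesssim\xi^{1-\alpha}.
$$
\end{lem}
\begin{proof}
By \eqref{thr}, $\min\{e_1,e_2\}\leq\xi^{1-\alpha}$. On $[0,x_0]$ the affine function $(x_0-x)/\xi$ has $q=0$ and $|p|\leq2$. Its cost there is $O(\xi^{1-\alpha})$, since $\alpha<1$.

Suppose first that $\lambda\xi^\beta\leq1$, so that $e_2\leq e_1$. We continue the affine function beyond $x_0$ by $-b\psi$, where $\psi$ is given by Lemma \ref{mirror} with $\kappa=1$ and $\nu=1/2$. The values and the slopes match at $x_0$. The additional cost is
$$
b^2\cJ(\psi)\lesssim b^2(\lambda^{-1}\xi^{-\alpha}+\lambda\xi^\beta)=b^3\xi^{1-\alpha}+e_2\lesssim\xi^{1-\alpha}.
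$$

Suppose now that $\lambda\xi^\beta>1$, so that $e_1\leq e_2$. Let $s=\frac14(\xi^\beta/\lambda)^{1/2}$. Then $\lambda s\geq1/4$. Moreover $s\leq\xi/4$, because $\theta_1$ and $\theta_2$ are both at most $1/(2-\beta)$. We take $\varphi$ equal to the affine function on $[0,x_0-s]$, to $(x_0+s-x)^2/(4s\xi)$ on $[x_0-s,x_0+s]$, and to $0$ afterwards. This function is of class $C^1$. On the middle interval $|p|\lesssim s/\xi$ and $q=b/(2s)$. The cost of that interval is at most a constant times
$$
\xi^{1-\alpha}+b^2\lambda s+\frac{b^2\xi^\beta}s\lesssim\xi^{1-\alpha}+e_1\lesssim\xi^{1-\alpha},
$$
which proves the lemma.
\end{proof}

\begin{prop}\label{local}
There exist $c>0$ and sequences $\lambda_n\to+\infty$, $y_n\to0^+$ and $d^n\in\cP$ with the following property. Every $d\in\cP$ that coincides with $d^n$ on $(0,y_n)$, on each string, satisfies $\cR_d(\lambda_n)>c\lambda_n^\Gamma$.
\end{prop}
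\begin{proof}
By Lemma \ref{test} and \eqref{choice}, it suffices to find, along a sequence $\lambda\to+\infty$, admissible families whose supports shrink to the junction and whose total cost is $O(\lambda^{-\Gamma})$. We number the strings so that $\Gamma=\Gamma_1$, and we write $\alpha,\beta,\cJ$ for $\alpha_1,\beta_1,\cJ_1$.

In the first three cases below we take $\lambda\in\frac{2\pi}{\ell_0}\N$ and $\phi_j=0$ for $j\geq2$. Condition \eqref{adm} then reduces to $\phi_1(0)=1$ and $\phi_1'(0)=0$.

\smallskip
\emph{Case 1: $\alpha+\beta\geq2$.} Here $\Gamma=\gamma(\alpha,\beta)$, and we use the parameters \eqref{par}. Choose $x_0\in[\xi,8\xi]$ with $\lambda x_0\in\frac\pi2+2\pi\mathbb Z$. Put $\kappa=\delta/(1+\delta)$ and $\nu=\eps/4$. By \eqref{par2}, $\nu\leq1/2$ and $\kappa\nu^2\lambda\xi=1/16$. Let $\phi_1=\cos\lambda x$ on $[0,x_0]$ and $\phi_1=-\psi$ afterwards, with $\psi$ given by Lemma \ref{mirror}. On $[0,x_0]$ we have $p=0$ and $|q|\leq\lambda$. Hence, by \eqref{mcost} and \eqref{par2},
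$$
\cJ(\phi_1)\lesssim\lambda^2\xi^{1+\beta}+\frac\eps{1+\delta}=\lambda^{-\Gamma}+\frac1G\lesssim\lambda^{-\Gamma}.
$$

\smallskip
From now on $\alpha+\beta<2$. We use \eqref{xib} with $\theta=\Gamma/(1-\alpha)$. Then $\xi^{1-\alpha}=\lambda^{-\Gamma}$, $b\to0$ and $0<\theta\leq\max\{\theta_1,\theta_2\}$. If $\beta<1$, we also have $\theta\leq\max\{\theta_3,\theta_4,\theta_5\}$ by \eqref{Gammaj}. The next three cases are therefore exhaustive.

\smallskip
\emph{Case 2: $\beta\geq1$ or $\theta\leq\theta_4$.} In this case $e_4\leq\xi^{1-\alpha}$. For $\theta\leq\theta_4$ this is \eqref{thr}. For $\beta\geq1$ it follows from
$$
e_4=b^2(b/\lambda)^{\beta-1}\leq b^2\lambda^{1-\beta}\leq b^2\min\{1,\lambda\xi^\beta\}\leq\min\{e_1,e_2\}\leq\xi^{1-\alpha}.
$$
Let $z=\lambda^{-1}\arcsin b$, so that $z=o(\xi)$, and let $x_0=z+\xi\sqrt{1-b^2}$. The tangent to $\cos\lambda x$ at $z$ is the function $(x_0-x)/\xi$. We take $\phi_1=\cos\lambda x$ on $[0,z]$ and $\phi_1=\varphi$ afterwards, with $\varphi$ given by Lemma \ref{ramp}. Then
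$$
\cJ(\phi_1)\lesssim\lambda^2z^{1+\beta}+\xi^{1-\alpha}\lesssim e_4+\xi^{1-\alpha}\lesssim\xi^{1-\alpha}.
$$

\smallskip
\emph{Case 3: $\theta\leq\theta_3$.} Now $b\leq\xi^{1-\alpha}$. The profile $\phi_1=\chi(x/\xi)$ has $|p|\lesssim1$ and $|q|\lesssim b/\xi$. Since $\beta\geq\alpha$,
$$
\cJ(\phi_1)\lesssim\xi^{1-\alpha}+b+b^2\xi^{\beta-1}\lesssim\xi^{1-\alpha}.
$$

\smallskip
\emph{Case 4: $\theta\leq\theta_5$.} In this case all the strings take part. By the intermediate value theorem, there are arbitrarily large $\lambda$ such that
$$
\sin\lambda\ell_0=\lambda^{\theta-1}=b,\qquad\cos\lambda\ell_0>0.
$$
For these $\lambda$, let $\phi_1$ be the function $\varphi$ of Lemma \ref{ramp} with $x_0=\xi\cos\lambda\ell_0$. For $j\geq2$ let $\phi_j=-b\zeta_j$, where
$$
\zeta_j(x)=\left\{
\begin{array}{lll}
\lambda x\,\chi(x/y),&y=\lambda^{-1/(2-\beta_j)},&\text{if }\beta_j<1,\\[2pt]
\sin(\lambda x)\,\chi(x/y),&y=\lambda^{-2/(1+\beta_j)},&\text{if }\beta_j\geq1.
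\end{array}\right.
$$
Since $\zeta_j(0)=0$ and $\zeta_j'(0)=\lambda$, the family is admissible. In both situations $\lambda y\geq1$ and $y\to0$, and we have $\cJ_j(\zeta_j)\lesssim\int_0^{2y}(x^{-\beta_j}p^2+x^{\beta_j}q^2)\ud x$.

If $\beta_j<1$, then $|p|\lesssim\lambda y$ and $|q|\lesssim1/y$, so that
$$
\cJ_j(\zeta_j)\lesssim\lambda^2y^{3-\beta_j}+y^{\beta_j-1}=2\lambda^{\sigma(\beta_j)}.
$$
If $\beta_j\geq1$, then $p=0$ on $[0,y]$, $|p|\lesssim(\lambda y)^{-1}$ and $|q|\lesssim\lambda$, so that
$$
\cJ_j(\zeta_j)\lesssim\lambda^{-2}y^{-1-\beta_j}+\lambda^2y^{1+\beta_j}=2.
$$
Hence $\cJ_j(\phi_j)\lesssim b^2\lambda^{\sigma_*}=e_5\leq\xi^{1-\alpha}$ for $j\geq2$, and the total cost is $O(\lambda^{-\Gamma})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first recall the standard passage from the resolvent to the semigroup (see \cite{BD}). If $(i\lambda-\cA)U=F$, then
$$
U=e^{-i\lambda t}e^{t\cA}\cA^{-1}(i\lambda U-F)+\int_0^te^{-i\lambda s}e^{s\cA}F\ud s.
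$$
Thus $\cR_d(\lambda)\leq\|e^{t\cA}\cA^{-1}\|(\lambda\cR_d(\lambda)+1)+t$. When $\lambda\cR_d(\lambda)\geq1$, the choice $t=\cR_d(\lambda)/2$ gives $\|e^{t\cA}\cA^{-1}\|\geq\frac1{4\lambda}$. So, for any positive exponent, the first inequality of the theorem implies the second.

(i) With $c$ as in Proposition \ref{local}, put
$$
\mathcal O_m=\{d\in\cP:\ \cR_d(\lambda)>c\lambda^\Gamma\text{ for some }\lambda>m\},\qquad m\in\N.
$$
This set is open by Lemma \ref{lsc}. Given $d\in\cP$, the coefficient
\begin{equation}\label{glue}
\chi(x/y_n)\,d^n+\big(1-\chi(x/y_n)\big)\,d
\end{equation}
belongs to $\cP$, lies in $\mathcal O_m$ for large $n$, and tends to $d$. So $\mathcal O_m$ is dense. Since $\cP$ is complete, Baire's theorem shows that $\bigcap_m\mathcal O_m$ is a dense $G_\delta$ set. Its elements satisfy the first inequality.

To find a smooth element, we give $\cP^\infty$ the topology of uniform convergence of all derivatives on compact subsets of the intervals $(0,\ell_j]$. It is then a nonempty closed subset of a Fr\'echet space. Its inclusion in $\cP$ is continuous, so $\mathcal O_m\cap\cP^\infty$ is open in $\cP^\infty$. Note also that $\cP^\infty$ is dense in $\cP$: write $d_j=d_j^-+s_j(d_j^+-d_j^-)$ with $0\leq s_j\leq1$ and mollify $s_j$.

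Now let $d\in\cP^\infty$ and let $n$ be large. As $\mathcal O_m$ is open in $\cP$, we can replace $d^n$ in \eqref{glue} by a nearby element of $\cP^\infty$ without leaving $\mathcal O_m$. The resulting coefficient belongs to $\mathcal O_m\cap\cP^\infty$ and equals $d$ for $x\geq2y_n$. Hence $\mathcal O_m\cap\cP^\infty$ is dense in $\cP^\infty$, and Baire's theorem applies again.

(ii) Let $d\in\cP$ and $\lambda\in\frac{2\pi}{\ell_0}\N$. Choose $j$ with $\sigma(\beta_j)=\sigma_*$, so that $\beta_j<1$. With the free solution used in \eqref{imp}, we set $\phi_j=-\re\hat T_j/\hat D_j$, and we take the other profiles equal to zero. Then $\phi_j(0)=1$, and $\phi_j'=\lambda\im\hat v_j/\hat D_j$ vanishes at both ends. The family is therefore admissible. By \eqref{ode},
$$
p_j=-\frac{d_j\re\hat v_j'}{\hat D_j},\qquad q_j=\frac{\im\hat v_j'}{\hat D_j},\qquad\text{so that}\qquad J=\frac1{\hat D_j}.
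$$
Lemmas \ref{test} and \ref{small}(iii) give $\cR_d(\lambda)\gtrsim\hat D_j\gtrsim\lambda^{\sigma_*}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Each formula in \eqref{gamma} is strictly increasing in $\beta$ on its region. Hence
\begin{equation}\label{strict}
\gamma(\alpha,\beta)>\gamma(\alpha,\alpha)=\sigma(\alpha)\geq\sigma(\beta)\qquad\text{whenever }\alpha<\beta.
\end{equation}

(a) If $\alpha_j=\beta_j$, then $\Gamma_j=\sigma(\alpha_j)$. So $\Gamma=\sigma_*=\frac{1-\alpha}{2-\alpha}$, and we apply Theorems \ref{upper} and \ref{lower}(ii).

(b) By \eqref{Gammaj} and \eqref{strict}, $\Gamma_j=0$ exactly when $\alpha_j=\beta_j\geq1$. We apply Theorems \ref{upper} and \ref{lower}(i).

(c) Let $N=1$ and $\beta<1$. Then $\gamma=(1-\alpha)\theta_1$ and $\theta_5=\frac{3-\beta}{(2-\beta)(3-\alpha)}$. We have $\theta_5\geq\theta_1$, because
$$
(3-\beta)(6-2\alpha-\beta)-3(2-\beta)(3-\alpha)=\beta(\beta-\alpha)\geq0.
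$$
Thus $\Gamma=\gamma(\alpha,\beta)$. For $\beta\geq1$ this holds by definition. Theorem \ref{upper} applies to $d^+$ and to $d^-$ with the exponents $\sigma(\alpha)$ and $\sigma(\beta)$. The last assertion therefore follows from \eqref{strict} and Theorem \ref{lower}(i).

(d) Here $\Gamma_1=\sigma_*=\sigma(\alpha)$. By the two theorems, we have to decide when $\Gamma_2\leq\sigma(\alpha)$. By \eqref{strict} this fails for $\beta\geq1$. For $\beta<1$ we have $\theta_5=\theta_3$ and $(1-\alpha)\theta_3=\sigma(\alpha)$. So, by \eqref{Gammaj} and \eqref{strict}, it holds exactly when $\theta_4\leq\theta_3$. This is the condition $\beta\leq\frac{2-\alpha}{3-2\alpha}$, whose right side is less than $1$.
\end{proof}

\end{document}
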